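# Gradient Descent Has No Chain-of-Thought Shortcut

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that more powerful steps cannot substantially shorten the Chain-of-Thought (CoT) needed to run gradient descent in context. Chen et al. (2026) simulate $L$ steps of stochastic gradient descent (SGD) on an $N$-layer network with $2NL$ blocks, each of which reads two earlier blocks. At fixed width and token dimension, we show that this cost is optimal for exact simulation up to one logarithmic factor. Each step may apply an arbitrary Lipschitz map to real-valued tokens, with free masks and unlimited memory. The bound holds for every step size and at almost every prompt, with a correction for inactive ReLU neurons. For activations such as tanh and GELU, we further show that training on one repeated example has no shortcut by smooth steps, however large $L$ is. This gives lower bounds exponential in the prompt length, even for full softmax attention with feed-forward maps of unlimited size.

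## 1 Introduction

We show that training a neural network in context has essentially no cheaper CoT than backpropagation. Specifically, we prove lower bounds that depend on the dimension of the tokens, but not on the size, weights or precision of the maps that produce them.

In-context gradient descent (ICGD) is a standard explanation of in-context learning (von Oswald et al., 2023; Bai et al., 2023). Wu et al. (2025) extend it to deep networks. Chen et al. (2026) save a factor $N$ over that construction by writing the forward and backward passes into a CoT, with a dynamic mask that exposes two blocks per step. They fix the mask and the length $2NL$, and then take a transformer as large as the accuracy requires.

This raises a question that their upper bound cannot answer. If the transformer may be arbitrarily large, why should it follow backpropagation? Transformers find shortcuts for other recurrent computations (Liu et al., 2023). At fixed width the prompt holds only $O(N+L)$ numbers, so sufficiently powerful steps might finish after $O(N+L)$ reads. If the data are reused, the cost might not grow with $L$ at all. Counting degrees or linear regions cannot exclude this, because one unrestricted step has arbitrarily large degree and arbitrarily many regions.

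We exclude it by differentiating the CoT. However complicated a step is, its derivative at a given prompt is a small matrix. Hence the derivatives of a short CoT are low-degree polynomials in few quantities, and they satisfy many algebraic relations. We prove that the derivatives of SGD satisfy too few.

**Contributions.** Our results are the following.

- **Optimality of CoT Backpropagation.** With fresh examples, every CoT needs $\Omega(NL/\log NL)$ reads at almost every prompt. This covers linear, leaky ReLU, tanh, GELU and SiLU networks. For ReLU, a count of active weights replaces $NL$. With $C^2$ steps, the bound holds even if only the final prediction is required (Theorem 3.1).

- **No Fast-Forwarding on Reused Data.** For non-polynomial analytic activations and width $d$, smooth CoTs need $\widetilde\Omega(NdL)$ steps for all $L$ up to $2^{\Theta(Nd)}$, even on a single training example. For a fixed large network, the length grows almost linearly as $L\to\infty$ (Theorem 4.1).

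- **Exponential Bounds for Full Attention.** Softmax transformers with arbitrary smooth or ReLU feed-forward maps need exponentially long CoTs for this task, even with hidden dimension proportional to $Nd$ (Corollary 4.1).

**Related Work and Organization.** Appendix B discusses earlier work and the origin of our tools. Section 2 defines the model. Section 3 treats fresh examples, and Section 4 treats reused examples and approximation. Appendices A and C contain the complete proofs.

## 2 Preliminaries and Problem Setup

We define (i) the training task and (ii) the class of CoTs that our bounds cover.

**$N$-Layer Network Training.** Let $N\ge2$ and $W_1,\dots,W_N\in\mathbb R^{d\times d}$. The network computes
$$o_0=x,\qquad z_i=W_io_{i-1},\qquad o_i=\sigma(z_i).$$
Fix any step size $\eta>0$. Round $l\in[L]$ performs
$$W^{(l+1)}=W^{(l)}-\eta\nabla_W\tfrac12\|o_N(W^{(l)},x_l)-y_l\|_2^2 .$$
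The predictions are $f_l:=o_N(W^{(l)},x_l)$ for $l\in[L+1]$, where $x_{L+1}$ is the query.

The *prompt* $Z\in\mathbb R^n$ lists $W^{(1)}$, the training examples and the query. A fixed *schedule* says which example each round uses. The examples are *fresh* if none is used twice.

**Definition 2.1** (Activations). *We call $\sigma$ piecewise linear if $\sigma(z)=\max(z,\alpha z)$ with $\alpha\in[0,1]$, and then set $\sigma'(0)=\alpha$. We call $\sigma$ analytic if it is real-analytic on $\mathbb R$ with $\sigma(0)=0$ and $\sigma'(0)>0$.*

**Chain-of-Thought with Arbitrary Steps.** We replace the transformer block by an arbitrary map.

**Definition 2.2** (Branch). *A token is a real vector of dimension at most $D$. A branch starts from prompt tokens, each a list of coordinates of $Z$, and performs $T$ steps. Step $t$ reads $k_t\ge1$ specified earlier tokens, applies a map defined on an open set, and appends the result as a new token. The output consists of specified coordinates of generated tokens.*

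*The length is $T$ and the number of reads is $R:=\sum_tk_t$. We write $k:=\max_tk_t$. The branch is Lipschitz, or $C^r$, if all its step maps are locally Lipschitz, or $C^r$.*

**Definition 2.3** (CoT). *A CoT is a countable collection of branches. A branch answers $Z$ if it is defined at $Z$ and its output equals the required predictions.*

**Remark 2.1** (Generality). The step maps may depend on $t,N,L,d,\eta$ and need not be computable. Choosing the branch is free, and the choice may depend on the whole prompt. This covers data-dependent masks, hard attention, discrete tokens and adaptive stopping. A ReLU feed-forward network of any size gives finitely many $C^\infty$ branches, one for each linear piece.

**Remark 2.2** (Upper Bound). Take the schedule of Chen et al. (2026) with exact step maps. A forward token stores $(o_i,o_{i-1},\sigma'(z_i),W_i)$. A backward token stores the propagated error and the updated $W_i$. This CoT outputs $f_1,\dots,f_{L+1}$ with $T=2NL+N$, $k=2$ and $D=d^2+3d$. Its branches are $C^\infty$.

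**Notations.** Logarithms are base $2$, $\mathbf 1$ is the all-ones vector, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. "Almost every" refers to Lebesgue measure on $\mathbb R^n$. Thus our bounds hold with probability one under every prompt distribution that has a density.

## 3 CoT Backpropagation Is Optimal on Fresh Examples

A ReLU network whose neurons never fire is easy to train. A bound that holds at almost every prompt must therefore count the weights that take part.

**Definition 3.1** (Activity Count). *For piecewise linear $\sigma$, let the gate $\gamma_{l,i}\in\mathbb R^d$ be $\sigma'(z_i)$ in round $l\in[L+1]$. For analytic $\sigma$, put $\gamma_{l,i}:=\sigma'(0)\mathbf 1$. In both cases put $\gamma_{l,0}:=\mathbf 1$.*

*A weight of layer $i$ is active in round $l$ if its entry in $\gamma_{l,i}\gamma_{l,i-1}^\top$ is nonzero and none of $\gamma_{l,1},\dots,\gamma_{l,N}$ is the zero vector. Among the weights of layer $i$ active on the query, choose one that is active in the most training rounds. Let $C_i\subseteq[L]$ be these rounds, with $C_i=\emptyset$ if there is no such weight. Set*
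$$U(Z):=\sum_{i=1}^{N-1}|C_i| .$$

**Remark 3.1.** For every activation other than ReLU, $U(Z)=(N-1)L$ for all $Z$. For ReLU this holds on an open set, for instance near positive weights and inputs with zero loss. More generally, suppose each layer fires on the query, and in each layer and round a fraction $\rho$ of those neurons also fire. Then averaging gives $U(Z)\ge\rho^2(N-1)L$.

**Theorem 3.1** (No Shortcut on Fresh Examples). *Let $\sigma$ be piecewise linear or analytic, and let the examples be fresh. For every CoT and almost every prompt $Z$, the following hold.*

*(a) Every Lipschitz branch that answers $Z$ with $(f_1,\dots,f_L)$ has*
$$R\ge\frac{U(Z)}{6D^2\log(NL)} .$$

*(b) Every $C^2$ branch that answers $Z$ with the single prediction $f_{L+1}$ has*
$$R\ge\frac{U(Z)}{20\,kD^3\log(NL)} .$$

*Proof Sketch.* If a short branch is correct on a set of positive measure, the products of the derivatives of SGD span a small space. By analyticity this holds on all of $\mathbb R^n$, and it survives limits. We take a limit that freezes every other layer. For suitable labels, the remaining layers then evolve independently by maps of the form $w\mapsto w-c/w$. The number of poles grows geometrically along each $C_i$, which yields $2^{U/2}$ independent products. Appendix C.1 gives the full proof. $\square$

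**Remark 3.2** (Tightness). Fix $d$ and $D\ge d^2+3d$, and let $U(Z)=\Omega(NL)$. By Remark 2.2, the optimal number of reads lies between $\Omega(NL/\log NL)$ and $4NL+2N$. For $L=N$, this is nearly quadratic in the prompt length.

## 4 Gradient Descent Cannot Be Fast-Forwarded on Reused Examples

In Section 3, every round brings new data. We now allow any schedule, including one example repeated forever. The prompt length then no longer depends on $L$.

### 4.1 Lower Bound for Any Number of Rounds

**Theorem 4.1** (No Fast-Forwarding). *Let $\sigma$ be analytic and not a polynomial. Let $N\ge8$, $d\ge20$ and $m:=\lfloor N/8\rfloor\lfloor d/20\rfloor$. Fix any $L$ and any schedule, and let $r$ be the least positive integer with $\binom{m+r-1}{m}\ge L$. For every CoT and almost every prompt $Z$, every $C^r$ branch that answers $Z$ with $f_{L+1}$ has*
$$T\ge\frac{mL}{3D\binom{kD+r}{r}\log(2mL)} .$$

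*Proof Sketch.* In a suitable limit, training squares $m$ independent variables in every round. The CoT need not output these $mL$ intermediate values. We therefore add clock variables that mark each round, so that all the values are linear combinations of derivatives of the final prediction. Their products span $2^{mL}$ dimensions. Appendix C.2 gives the full proof. $\square$

**Remark 4.1** (Three Regimes). Fix $k$ and $D$, and note that $m=\Theta(Nd)$.

| Training length | Order $r$ | Lower bound on $T$ |
|---|---|---|
| $L\le m^{O(1)}$ | $O(1)$ | $\Omega\big(NdL/\log(NdL)\big)$ |
| $L\le 2^m$ | at most $\lceil\log L\rceil+1$ | $\Omega\big(NdL/\log^{kD+1}(NdL)\big)$ |
| $N,d$ fixed and $L\to\infty$ | $O(L^{1/m})$ | $\Omega\big(L^{1-kD/m}/\log L\big)$ |

At fixed $d$, the first two rows match Remark 2.2 up to logarithmic factors. The proof sets all examples equal, so it also covers minibatch and full-batch gradient descent on the average loss.

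### 4.2 Full Attention and Approximate Simulation

Full attention is a special case of our model at quadratic cost.

**Corollary 4.1** (Exponential Bound for Softmax Transformers). *In the setting of Theorem 4.1, let $L=2^m$. Consider a transformer with $H$ layers, full softmax attention, and arbitrary $C^\infty$ or ReLU token-wise maps. Suppose its hidden dimension, and the total value dimension of the heads in each layer, are at most $m/120$. For almost every prompt, if it outputs $f_{L+1}$ using $P$ positions in total, then $HP^2\ge2^{m/2}$.*

*Proof.* See Appendix C.3. $\square$

For fixed $d$ and one example, the prompt has $n=\Theta(N)$ coordinates. So a small constant times $n$ hidden dimensions force $2^{\Omega(n)}$ positions at polynomial depth. In contrast, once the whole prompt fits in one token, a single unrestricted step finishes the task.

The bounds also persist for sufficiently accurate approximations.

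**Corollary 4.2** (Approximate Simulation). *Consider Theorem 3.1(a), Theorem 3.1(b) or Theorem 4.1, and let $r'$ be $0$, $2$ or $r$ respectively. Fix all parameters, a number $\Lambda$, and a ball of prompts on which the gates are constant. There is $\varepsilon_0>0$ with the following property. Suppose a branch violates the stated bound, and its step maps are defined everywhere and have $\Lambda$-Lipschitz derivatives of orders $0,\dots,r'$. Then its error is at least $\varepsilon_0$ somewhere on the ball.*

*Proof.* See Appendix C.4. $\square$

**Remark 4.2** (Some Regularity Is Necessary). Without a bound such as $\Lambda$, approximation is trivial. A branch can quantize the $n$ coordinates one at a time, pack the digits into one real number, and look up each output. On a cube, this reaches any accuracy outside an arbitrarily small set, with $n$ steps plus one per output.

## 5 Discussion and Conclusion

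At fixed width and token dimension, we determine the cost of exact in-context training on fresh data up to a logarithmic factor. The two-block mask of Chen et al. (2026) is nearly optimal among all masks, and more powerful steps do not change this. For non-polynomial analytic activations, the cost keeps growing with $L$ even after all the data have been read.

**Connecting to Practice.** Hardness here does not require an adversarial initialization or a large step size. It holds with probability one for Gaussian weights and data, at any $\eta>0$. The special networks in our proofs only witness that certain identities fail, and an analytic identity that fails somewhere fails almost everywhere. The results also distinguish two ways to scale a model. Wider tokens can remove the need for a long CoT, while larger feed-forward maps cannot.

**Limitations and Future Work.** Our tokens are real vectors, and $\varepsilon_0$ is not explicit. We do not rule out shortcuts at moderate accuracy, or other algorithms that predict as well as SGD. An analogue of Theorem 3.1 for short bit strings would give superlinear Boolean circuit lower bounds. The dependence on width is not tight: backpropagation uses $\Theta(Nd^2L)$ scalar operations, while Theorem 4.1 gives about $NdL$. Reused examples for ReLU networks, and a tight count of positions under full attention, remain open.

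## Impact Statement

This paper proves mathematical lower bounds and introduces no system or dataset.

# Appendix

## A Supplementary Theoretical Backgrounds

We use three standard facts:

- A locally Lipschitz map is differentiable almost everywhere.
- Its derivative vanishes almost everywhere on each level set.
- A real-analytic function on $\mathbb R^n$ that vanishes on a set of positive measure is identically zero.

**Definition A.1** (Tame Family). *A finite family $\mathcal F$ of real functions on a set is $(q,\Delta)$-tame if, for every $M\ge1$, the products of at most $M$ members span a real vector space of dimension at most $(M\Delta+1)^q$. Repeated factors and the empty product are allowed. For a smooth map $F$, let $J^rF$ be the family of all partial derivatives of its coordinates of orders $1,\dots,r$.*

**Lemma A.1** (Closure Rules).

1. *Tameness is preserved by restricting the domain, or by composing all members on the right with one map. Hence if $J^rF$ is $(q,\Delta)$-tame, so is $J^r(A\circ F\circ B)$ for affine maps $A,B$.*
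2. *Continuous functions that are $(q,\Delta)$-tame on a dense subset are $(q,\Delta)$-tame. So are real-analytic functions on $\mathbb R^n$ that are $(q,\Delta)$-tame on a set of positive measure.*
3. *If $F_\lambda(v)$ is smooth jointly in $(\lambda,v)$ and $J^rF_\lambda$ is $(q,\Delta)$-tame for all $\lambda>0$, then so is $J^rF_0$.*
4. *If $\mathcal F$ is $(q,\Delta)$-tame and $P_1,P_2,\dots,Q$ are polynomials of degree at most $e$, then $\{P_j(\mathcal F)/Q(\mathcal F)\}_j$ is $(q,e\Delta)$-tame on the set where $Q(\mathcal F)\ne0$.*

*Proof.* For rule 1, linear relations survive restriction and composition. Also, the derivatives of $A\circ F\circ B$ are constant linear combinations of those of $F$, composed with $B$.

For rule 2, each linear relation among products extends to the whole domain.

For rule 3, take any $j$ products that are independent at $\lambda=0$. They have a nonzero evaluation determinant at some $j$ points. This determinant remains nonzero for small $\lambda>0$.

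For rule 4, multiply each product of at most $M$ new members by $Q(\mathcal F)^M$. The result is a polynomial of degree at most $eM$ in $\mathcal F$. $\square$

**Lemma A.2** (Short Branches Have Tame Derivatives). *Let $F$ be real-analytic on $\mathbb R^n$. Suppose a branch equals $F$, up to an additive constant, on a set of positive measure.*

*(a) If the branch is Lipschitz, then $J^1F$ is $(D^2R,\,T)$-tame.*

*(b) If the branch is $C^r$, then $J^rF$ is $(q,\,rT)$-tame with $q=D\sum_t\big(\binom{k_tD+r}{r}-1\big)$.*

*Proof.* (a) At almost every point $Z$ of the set, all tokens are differentiable functions of the prompt, and the output has the same derivative as $F$. Fix such a $Z$.

Let $u$ be the concatenated input of step $t$, and let $g$ be its output. If $\mathrm du(Z)v=0$, then $u(Z+hv)-u(Z)=o(h)$. The step is locally Lipschitz, so $\mathrm dg(Z)v=0$. Therefore
$$\mathrm dg(Z)=\Theta_t(Z)\,\mathrm du(Z)$$
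for a matrix $\Theta_t(Z)$ with at most $k_tD^2$ entries.

Prompt tokens have constant derivatives. By induction, every member of $J^1F$ at $Z$ is a fixed polynomial of degree at most $T$ in the at most $D^2R$ entries of the matrices $\Theta_t(Z)$. Polynomials of degree at most $MT$ in $D^2R$ variables span at most $(MT+1)^{D^2R}$ dimensions. Rule 2 extends this bound to $\mathbb R^n$.

(b) Apply the level-set fact $r$ times. At almost every point of the set, the derivatives of the output of orders $1,\dots,r$ agree with those of $F$. Take as variables the partial derivatives of the step maps of orders $1,\dots,r$, evaluated along the run. There are at most $q$ of them.

By the chain rule, a derivative of order $j$ of token $t$ is a sum of terms. Each term is one variable times derivatives of earlier tokens whose orders add up to $j$. By induction its degree is at most $1+j(t-1)\le jt$. We conclude as in (a). $\square$

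**Lemma A.3** (Independent Logarithmic Derivatives). *Let $b_l>0$ and $e_{lj}\ge0$, and define rational functions*
$$P_l(s):=b_ls-\sum_{j<l}\frac{e_{lj}}{P_j(s)},\qquad \phi_l:=\frac{P_l'}{P_l}.$$
*Let $C$ be a finite set of indices with $e_{lj}>0$ for all $j<l$ in $C$. Then the $2^{|C|}$ products $\prod_{l\in S}\phi_l$, $S\subseteq C$, are linearly independent.*

*Proof.* We claim that
$$P_l(s)=b_ls-\sum_\rho \frac{c_\rho}{s-\rho},\qquad c_\rho>0,$$
where $\rho$ ranges over the zeros of those $P_j$ with $e_{lj}>0$, and all these zeros are real.

Suppose $P_l$ has this form with $n_l-1$ poles. It increases from $-\infty$ to $+\infty$ on each of the $n_l$ intervals that they cut out. Its numerator has degree $n_l$. So it has exactly $n_l$ zeros, all real and simple, and
$$\frac1{P_l(s)}=\sum_{P_l(\rho)=0}\frac{1}{P_l'(\rho)(s-\rho)},\qquad P_l'(\rho)>0 .$$
All residues are positive, so no poles cancel in later functions. The claim follows by induction.

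For $j<l$ in $C$, each zero of $P_j$ is a pole of $P_l$. Thus the zero sets indexed by $C$ are pairwise disjoint, and $n_l\ge1+\sum_{j\in C,\,j<l}n_j$. The function $\phi_l$ vanishes at infinity and has exactly $2n_l-1$ poles, all simple. Hence $\phi_l$ has more poles than the degree of $Q$, the product of the denominators of the $\phi_j$ with $j\in C$ and $j<l$.

Now suppose $A+B\phi_l=0$, where $A$ and $B$ are multilinear polynomials in those earlier $\phi_j$. Both $QA$ and $QB$ are polynomials in $s$ of degree at most $\deg Q$. If $QB\neq0$, then $\phi_l=-QA/QB$ has at most $\deg Q$ poles, a contradiction. So $A=B=0$ as functions. By induction on $l\in C$, all their coefficients vanish. $\square$

## B Related Work

**In-Context Gradient Descent.** The constructions of von Oswald et al. (2023), Bai et al. (2023), Wu et al. (2025) and Chen et al. (2026) are upper bounds. Our task and our cost measure come from the last of these. Chatziafratis et al. (2019) and Doron-Arad and Mossel (2026) show worst-case hardness of questions about gradient descent under complexity assumptions. Our bounds are unconditional and hold almost everywhere.

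**Lower Bounds for Chain-of-Thought.** Amiri et al. (2025) and Tomlinson et al. (2026) prove bounds for concrete tasks that are at most about linear in the input length. Le et al. (2026) separate longer CoT budgets through the time hierarchy theorem and padding. These results concern discrete tokens, so they are formally incomparable with ours. To our knowledge, no earlier work proves a nearly quadratic or exponential CoT bound for a natural task with steps of unrestricted size.

**Superpositions and Algebraic Complexity.** Counting derivatives to constrain compositions goes back to Hilbert's thirteenth problem and to Ostrowski (1920). Vitushkin (1954) proves that some smooth functions are not compositions of equally smooth functions of fewer variables. Filom et al. (2020) derive differential constraints for given network architectures. Our functions do have such representations, and we determine the least size up to logarithmic factors at fixed width.

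The degree bound of Strassen (1973) and the oscillation bound of Telgarsky (2016) restrict the gates. Definition A.1 adapts the dimension measure of Shoup and Smolensky (1996), who also exploit rapidly growing powers; see also Raz (2010) and Kumar and Volk (2019). We apply this measure to derivatives, and prove that it is large for gradient descent.

**Other Borrowed Tools.** The first step of Lemma A.2 is an elementary case of the chain rule of Ambrosio and Dal Maso (1990). The map $w\mapsto w-c/w$ is Boole's transformation, and its interlacing property is classical. Linear registers, multiplication by finite differences, and the choice of a point where no derivative vanishes are standard in approximation theory (Pinkus, 1999; Kidger and Lyons, 2020). Abbe et al. (2021) also program gradient descent through networks in which most weights stay fixed.

## C Proofs of Main Text

### C.1 Proof of Theorem 3.1

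**Step 1: Reduce to One Analytic Map.** For analytic $\sigma$, the predictions are real-analytic on $\mathbb R^n$.

For piecewise linear $\sigma$, fix one of the finitely many gate patterns $\gamma$. Replace the activation of layer $i$ in round $l$ by $z\mapsto\gamma_{l,i}\odot z$. SGD on this gated network defines a polynomial map on all of $\mathbb R^n$. It equals the true predictions at every prompt with pattern $\gamma$, and $U$ depends only on $\gamma$.

There are countably many pairs of a branch and a pattern. So it suffices to prove the bound for a branch that equals this analytic map on a set of positive measure. Lemma A.2 applies to such a branch. We may assume $U>0$ and $R<NL$, and hence $T<NL$.

**Step 2: Freeze Alternate Layers.** Let $I$ be the odd or the even elements of $[N-1]$, chosen so that
$$u:=\sum_{i\in I}|C_i|\ge U/2 .$$
Keep the rounds in $\bigcup_{i\in I}C_i$. In every other training round set $x_l=y_l=0$, which makes the update zero. From now on, training indices range over the kept rounds.

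For $\lambda>0$, put $\mu_N:=\lambda$. Define the other scales by $\mu_i/\mu_{i-1}=\lambda$ for $i\in I$ and $\mu_i/\mu_{i-1}=\lambda^{-1}$ for $i\notin I$. Every layer in $I$ is followed by one outside $I$, so each $\mu_i$ is a positive integer power of $\lambda$. Substitute
$$W_i=\frac{\mu_i}{\mu_{i-1}}V_i,\qquad x=\mu_0\tilde x,\qquad y=\lambda\tilde y,\qquad o_i=\mu_i\tilde o_i .$$

In these variables, training is SGD on $\frac12\|\tilde o_N-\tilde y\|^2$ with step size $\eta\lambda^2(\mu_{i-1}/\mu_i)^2$ in layer $i$. This step size is $\eta$ for $i\in I$ and $\eta\lambda^4$ otherwise. Gated activations are unchanged. An analytic activation becomes
$$\frac{\sigma(\mu_iz)}{\mu_i}=z\int_0^1\sigma'(t\mu_iz)\,dt,$$
which is smooth in $(\lambda,z)$ and equals $\sigma'(0)z$ at $\lambda=0$.

By rules 1 and 3, tameness passes to the system at $\lambda=0$. For both kinds of activation, this is the gated network in which only the layers in $I$ are trained.

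**Step 3: Decouple the Trained Layers.** Set $V_i=\mathbf 1\mathbf 1^\top$ for $i\notin I$, and $V_i^{(1)}=s_i\mathbf 1\mathbf 1^\top$ for $i\in I$. Define
$$A_{l,i}:=\gamma_{l,i}\gamma_{l,i-1}^\top,\qquad G_{l,i}:=\langle A_{l,i},V_i^{(l)}\rangle,\qquad p_l:=\prod_{i\in I}G_{l,i}.$$
The matrix product that defines the network splits at every frozen layer. On input $\mathbf 1$, the output is therefore $\kappa_lp_l\gamma_{l,N}$. Here $\kappa_l$ is a product of numbers $\mathbf 1^\top\gamma_{l,j}$, and it is positive for the kept rounds and the query.

Take $\tilde x_l=(\xi_l/\kappa_l)\mathbf 1$ and $\tilde y_l=\tau_l\gamma_{l,N}$, with $\xi_{L+1}=1$. Write $g_l:=\xi_lp_l$ and $\eta_l:=\eta\|\gamma_{l,N}\|^2$. The update becomes
$$V_i\leftarrow V_i-\eta_l(g_l-\tau_l)\,\xi_l\,\nabla_{V_i}p_l .\tag{1}$$
Whenever the denominators are nonzero, this gives
$$G_{l,i}=\langle A_{l,i},\mathbf 1\mathbf 1^\top\rangle s_i-\sum_{j<l}c_j\frac{\eta_j\langle A_{l,i},A_{j,i}\rangle}{G_{j,i}},\qquad c_j:=(g_j-\tau_j)g_j .\tag{2}$$

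The vector $g=(g_l)_{l\le L}$ and the scalar $F:=p_{L+1}$ are polynomials in $(s,\xi,\tau)$. By Lemma A.2 and Step 2:

- In case (a), $J^1g$ is $(D^2R,\,T)$-tame.
- In case (b), $J^2F$ is $(2kD^3R,\,2T)$-tame. Here we use $\binom{w+2}{2}-1\le2w^2$ with $w=k_tD$.

**Step 4: Recover Every Round from the Final Prediction.** This step is needed only in case (b). By (1), $F$ depends on $(\xi_l,\tau_l)$ only through $(p_l\xi_l-\tau_l)\xi_l$, and $p_l$ depends on neither variable. Hence
$$\xi_lF_{\xi_l}=-(2g_l-\tau_l)F_{\tau_l}.\tag{3}$$

We check that $F_{\tau_l}$ is not the zero polynomial. Take all $s_i=1$, $\xi_l=1$, $\tau_l=p_l$, and $\xi_j=0$ in all other training rounds. At this point
$$F_{\tau_l}=\eta_l\sum_{i\in I}\langle\nabla_{V_i}p_{L+1},\nabla_{V_i}p_l\rangle .$$
Each summand is a positive multiple of $\langle A_{L+1,i},A_{l,i}\rangle\ge0$. It is positive when $l\in C_i$, which holds for some $i\in I$. Since $2g_l-\tau_l$ is also a nonzero polynomial, (3) shows that $F_{\xi_l}$ is nonzero too.

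Let $v$ be any $s_i$, or any $\tau_j$ with $j<l$. Logarithmic differentiation of (3) gives, on a dense open set,
$$\frac{2\,\partial_vg_l}{2g_l-\tau_l}=\frac{F_{\xi_lv}}{F_{\xi_l}}-\frac{F_{\tau_lv}}{F_{\tau_l}} .\tag{4}$$
Put the right sides over the common denominator $\prod_lF_{\xi_l}F_{\tau_l}$. The numerators and the denominator have degree at most $2L$ in $J^2F$. By rules 4 and 2, the left sides form a $(2kD^3R,\,4LT)$-tame family on the set where all $2g_l-\tau_l\neq0$.

**Step 5: Cancel the Feedback through the Labels.** Let $P_{l,i}(s_i)$ be the rational functions defined by recursion (2) with every $c_j=1$. Let $\Sigma$ be the set of $s$ at which all of them are finite and nonzero. It is a product of cofinite subsets of $\mathbb R$.

Fix $s^\circ\in\Sigma$ and set $\xi_l^\circ:=1/\prod_iP_{l,i}(s_i^\circ)$. For $s$ near $s^\circ$, define
$$h_l(s):=\xi^\circ_l\prod_{i\in I}P_{l,i}(s_i),\qquad \tau_l(s):=h_l(s)-\frac1{h_l(s)} .$$
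We claim that $g_l(s,\xi^\circ,\tau(s))=h_l(s)$. Suppose $c_j=1$ for all $j<l$. Then (2) gives $G_{l,i}=P_{l,i}$, so $g_l=h_l$ and $c_l=(h_l-\tau_l)h_l=1$. The claim follows by induction.

At $s^\circ$ we have $g_l=h_l=1$ and $\tau_l=0$. There the matrix $K:=\partial h/\partial s$ has entries
$$K_{l,i}=\frac{P'_{l,i}(s_i^\circ)}{P_{l,i}(s_i^\circ)},$$
and $\partial\tau/\partial s=2K$. Let $X:=\partial g/\partial s$ and $Y:=\partial g/\partial\tau$ at $(s^\circ,\xi^\circ,0)$. Differentiating the claim gives $K=X+2YK$. The matrix $Y$ is strictly lower triangular, so
$$K=\sum_{j=0}^{L-1}(2Y)^jX .$$
Thus $K$ is a polynomial of degree at most $L$ in the entries of $X$ and the strictly lower entries of $Y$. These entries belong to $J^1g$. They also equal the left sides of (4), because $2g_l-\tau_l=2$ at this point.

Regard the $K_{l,i}$ as functions of $s^\circ\in\Sigma$. By rules 1 and 4, they are $(D^2R,\,LT)$-tame in case (a), and $(2kD^3R,\,4L^2T)$-tame in case (b).

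**Step 6: Count Dimensions.** For $j,l\in C_i$, the nonnegative matrices $A_{j,i}$ and $A_{l,i}$ share a positive entry. By Lemma A.3, the $2^{|C_i|}$ multilinear monomials in $\{K_{l,i}\}_{l\in C_i}$ are independent functions of $s_i^\circ$. Different layers use different variables. Multiplying across layers therefore gives $2^u$ independent products, each with at most $u$ factors.

Since $u,T<NL$ and $N\ge2$, we obtain
$$\text{(a)}\quad 2^u\le(uLT+1)^{D^2R}\le(NL)^{3D^2R},$$
$$\text{(b)}\quad 2^u\le(4uL^2T+1)^{2kD^3R}\le(NL)^{10kD^3R}.$$
Taking logarithms and using $u\ge U/2$ proves both bounds. $\square$

### C.2 Proof of Theorem 4.1

**Step 1: Reduce to Tameness.** There are countably many branches. So it suffices to treat one that equals $f_{L+1}$ on a set of positive measure. By Lemma A.2, $J^rf_{L+1}$ is $(q,rT)$-tame with
$$q:=TD\binom{kD+r}{r}.$$
Below, "tame" always refers to these parameters. By rule 1 we may set all training examples equal.

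Put $\beta:=\sigma'(0)$. Each derivative of $\sigma$ is a nonzero analytic function and has countably many zeros. Fix $\zeta$ with $\sigma^{(j)}(\zeta)\ne0$ for all $j\ge0$.

**Step 2: Pass to a Network with Few Trained Weights.** A *program* is a network of depth $N$ and width $d$ in which each neuron is either *linear*, with the identity activation, or *nonlinear*, with activation $\sigma$. Some linear neurons are marked as *ports*. We require two properties:

- The layer before a port contains exactly one nonlinear neuron, called its *source*.
- The last two layers contain only linear neurons that are not ports.

A program is trained by $L$ unit gradient steps on its first output at input $e_1$. Only the weights from sources to ports change. It is then evaluated at $e_1+e_2$. We claim that the resulting first output, as a function of the initial weights $V$, has tame $J^r$.

Give each neuron $u$ a scale $\mu_u$ as follows.

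| Neuron | Nonlinear | Port | Last layer | All others, and inputs |
|---|---|---|---|---|
| $\mu_u$ | $1$ | $\lambda^3$ | $\lambda^4$ | $\lambda^2$ |

Let $\beta_u:=\beta$ for linear neurons and $\beta_u:=1$ for nonlinear ones. In the true network, substitute
$$W_{uv}=\frac{\mu_uV_{uv}}{\beta_u\mu_v},\qquad x=\lambda^2e_1,\qquad y=-\frac{\lambda^2e_1}{\eta\beta^2},\qquad x_{L+1}=\lambda^2(e_1+e_2).$$
Write $o_u=\mu_u\tilde o_u$. The rescaled activation is $z\mapsto\sigma(\mu_uz/\beta_u)/\mu_u$. It is smooth in $(\lambda,z)$ and equals the program's activation at $\lambda=0$.

Expanding the squared loss, the true update becomes
$$V_{uv}\leftarrow V_{uv}-\rho_{uv}\frac{\partial}{\partial V_{uv}}\Big[(\tilde o_N)_1+\tfrac12\eta\beta^2\lambda^2\|\tilde o_N\|^2\Big],\qquad \rho_{uv}:=\lambda^6\Big(\frac{\beta_u\mu_v}{\beta\mu_u}\Big)^2 .$$
For a weight from a source to a port, $\rho_{uv}=1$. Every other rate is a constant times a positive power of $\lambda$:

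- If $u$ is a port and $v$ is linear, then $\rho_{uv}=O(\lambda^4)$.
- If $u$ is in the last layer, then $\mu_v=\lambda^2$ and $\rho_{uv}=\lambda^2$.
- For every other $u$, we have $\mu_u\in\{1,\lambda^2\}$ and $\rho_{uv}=O(\lambda^2)$.

So $(f_{L+1})_1/\lambda^4$ is smooth in $(\lambda,V)$, and at $\lambda=0$ it equals the result of the program. Rules 1 and 3 prove the claim.

**Step 3: Write the Program.** We use $m$ *cells*, each with four variables $(s_j,t_j,a_j,b_j)$. Let $p_1,\dots,p_m$ be distinct primes, and let $\chi$ be the second input coordinate. Define
$$S_1:=\sum_j\Big(\frac{s_j^2}2-\frac{s_j^3}3+\frac{1-p_j}2t_j^2\Big),\quad S_2:=\sum_ja_js_j,\quad S_3:=\sum_jt_j,\quad S_4:=\sum_ja_jb_j,$$
$$\Psi:=S_1-\varepsilon S_2\,\sigma(\zeta+S_3)+\chi S_4 .$$

Six linear neurons serve as registers. They carry the constant $1$, the input $\chi$, and the four partial sums. For $h>0$, we replace each product $vw$ by
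$$\frac{\sigma(\zeta+hv+hw)-\sigma(\zeta+hv)-\sigma(\zeta+hw)+\sigma(\zeta)}{h^2\sigma''(\zeta)}
=vw\int_0^1\!\!\int_0^1\frac{\sigma''(\zeta+\theta hv+\theta'hw)}{\sigma''(\zeta)}\,d\theta\,d\theta' .$$
This uses three nonlinear neurons, and the next layer's weights form the linear combination. The expression is smooth in $(h,v,w)$ and equals $vw$ at $h=0$.

A stage of four layers processes $\lfloor d/20\rfloor$ cells. Besides the registers, its layers contain:

1. one source, with constant value $\sigma(\zeta)$;
2. four ports per cell, fed only by the source, whose values are $s_j,t_j,a_j,b_j$;
3. the products $s_j^2$, $t_j^2$, $a_js_j$, $a_jb_j$, and a copy of $s_j$;
4. the product $s_j^2\cdot s_j$.

Each term is added to its register in the following layer. The width used is at most $6+13\lfloor d/20\rfloor\le d$. Unused neurons are linear and have zero weights.

We run $\lfloor N/8\rfloor$ stages. Three more layers compute, in order, $\sigma(\zeta+S_3)$, the two remaining products, and $\Psi/\sigma(\zeta)^2$. The remaining layers copy this value to the first output. At least one such layer exists, since $4\lfloor N/8\rfloor+4\le N$.

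The value of a port is $\sigma(\zeta)$ times its trained weight. So a unit gradient step on the weights for $\Psi/\sigma(\zeta)^2$ is a unit gradient step on the cell variables for $\Psi$.

Let $h\to0$ by rule 3. We conclude that the following function has tame $J^r$ for every $\varepsilon>0$: start from $(s,t,0,b)$, take $L$ unit gradient steps on $\Psi$ with $\chi=0$, and evaluate $\Psi$ with $\chi=1$.

**Step 4: Read Out the Accumulators.** With $\chi=0$, one step is
$$s_j\leftarrow s_j^2+\varepsilon a_j\sigma(\zeta+S_3),\qquad t_j\leftarrow p_jt_j+\varepsilon S_2\sigma'(\zeta+S_3),\qquad a_j\leftarrow a_j+\varepsilon s_j\sigma(\zeta+S_3).$$
The variables $b_j$ do not change and do not affect training. So the derivative of the final output with respect to $b_j$ is the final value of $a_j$. Hence the derivatives of the final $a_j$ of orders $0,\dots,r-1$ form a tame family.

The final value of $a_j/\varepsilon$ is the sum of $s_j\sigma(\zeta+S_3)$ over the $L$ rounds. It is smooth in $(\varepsilon,s,t)$, and at $\varepsilon=0$ it equals
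$$A_j(s,t):=\sum_{l=0}^{L-1}s_j^{2^l}\,\sigma\Big(\zeta+\sum_{i=1}^mp_i^lt_i\Big).$$
By the determinant argument of rule 3, the family $\{\partial_t^\nu A_j: j\in[m],\ |\nu|\le r-1\}$ is tame.

**Step 5: Separate the Rounds.** Write $p^\nu:=\prod_ip_i^{\nu_i}$. At $t=0$,
$$\partial_t^\nu A_j(s,0)=\sigma^{(|\nu|)}(\zeta)\sum_{l=0}^{L-1}(p^\nu)^l\,s_j^{2^l}.$$
There are $\binom{m+r-1}{m}\ge L$ multi-indices with $|\nu|\le r-1$. The integers $p^\nu$ are distinct by unique factorization. Inverting a Vandermonde matrix expresses each $s_j^{2^l}$ as a constant linear combination of these derivatives. By rules 1 and 4, the family
$$\{s_j^{2^l}: j\in[m],\ 0\le l<L\}$$
is tame.

**Step 6: Count Dimensions.** By uniqueness of binary expansions, the products over subsets of this family are $2^{mL}$ distinct monomials. Hence
$$2^{mL}\le(mL\cdot rT+1)^q .$$
We have $r\le L$, and we may assume $T\le mL$. Then $mL\cdot rT+1\le(2mL)^3$, so $mL\le3q\log(2mL)$. Substituting the value of $q$ proves the theorem. $\square$

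### C.3 Proof of Corollary 4.1

**Step 1: Serialize Attention.** Put $D_0:=\lfloor m/120\rfloor$, which we may assume is at least $1$. We compute the attention output at one position and layer by scanning the visible positions. The scan state holds that position's hidden vector, the softmax numerators, and one denominator per head. Its dimension is at most $3D_0$. Each scan step reads this state and one hidden vector.

One more step applies the token-wise map, and one step per position produces its input embedding. By Remark 2.1, we obtain a CoT with $C^\infty$ branches and
$$k\le2,\qquad D=3D_0,\qquad T\le HP(P+1)+P\le3HP^2 .$$

**Step 2: Evaluate the Bound.** For $L=2^m$ we have $r\le m+1\le2m$. Put $w:=2D\le m/20$. Then
$$\binom{w+r}{w}\le\big(e(1+2m/w)\big)^w\le(41e)^{m/20}\le2^{0.35m}.$$
Also $3D\le m$ and $\log(2mL)\le2m$. Theorem 4.1 therefore gives $3HP^2\ge2^{0.65m}/(2m)$. Since $m\ge120$, this implies $HP^2\ge2^{m/2}$. $\square$

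### C.4 Proof of Corollary 4.2

Suppose a sequence of such branches has errors tending to zero on the ball. Their numbers of reads are bounded. So a subsequence shares the same prompt tokens, token dimensions, mask and output coordinates.

Let $Z_0$ be the center of the ball, and subtract from every token its value at $Z_0$. Each translated step map sends $0$ to $0$ and keeps its Lipschitz bounds. By the Arzelà–Ascoli theorem, a further subsequence of the step maps converges locally uniformly, together with all derivatives up to order $r'$.

The limit maps are Lipschitz and $C^{r'}$. They define a branch with the same mask, whose output on the ball is the target minus its value at $Z_0$. Lemma A.2 allows this additive constant. Hence Appendices C.1 and C.2 show that the mask satisfies the stated bound, a contradiction. $\square$
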